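\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\NN}{\mathbb N}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\ox}{\overline{x}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0mm}

\begin{document}

\title{\sffamily A Short Convergence Proof for Quasinonexpansive
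Iterations on the Affine Hull of Orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Mean value, inertial, and multi-layer fixed point algorithms are
covered by a single convergence theorem of Combettes and Glaudin. We
give a short, self-contained proof of all nine of its assertions.
The operators are summarized by one affine function of the
relaxation parameter, and the asymptotic analysis is reduced to one
chain of inequalities whose two ends have the same limit. Four of
the assertions come out in sharper form. As an application, we
remove the restriction on the relaxation parameters from the weak
convergence criterion.
\end{abstract}

\section{Introduction}

Many optimization methods seek a fixed point of an operator $T$ on a
real Hilbert space $\HH$ by means of a recursion of the form
\begin{equation}
\label{e:basic}
(\forall n\in\NN)\quad x_{n+1}=T\ox_n,
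\end{equation}
where $\ox_n$ is built from $x_0,\ldots,x_n$. Mann \cite{Mann53}
took $\ox_n$ to be a convex combination of these points, and
Combettes and Pennanen \cite{Penn02} extended his method to relaxed,
inexact steps with varying operators. In inertial methods, which go
back to Polyak \cite{Poly64} and were developed for proximal
iterations in \cite{Alva00,Alva01}, one extrapolates from $x_{n-1}$
and $x_n$, so that a negative weight appears. In the multi-layer
methods of \cite{Comb04,Yama15}, $\ox_n=x_n$ and $T$ is a
composition of averaged operators.

Combettes and Glaudin \cite[Theorem~3.1]{Glau17} treated these three
families at once. Later studies such as \cite{Cort25,Maul22} give
explicit parameter conditions for inertia based on two iterates, but
they do not cover general weights, and we know of no proof of the
full theorem besides the original one. That proof runs through
twenty-seven numbered displays and quotes six auxiliary results. The
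present one consists of two short lemmas and about a page of
argument. The only theorem it takes for granted is that bounded
sequences in $\HH$ have weakly convergent subsequences.

Let us first recall the setting of \cite{Glau17}. An operator
$T\colon\HH\to\HH$ is nonexpansive if it is $1$-Lipschitzian, and
quasinonexpansive if $\|Tu-x\|\leq\|u-x\|$ for every $u\in\HH$ and
every $x$ in its fixed point set $\Fix T$. Given
$\alpha\in\left]0,1\right]$, it is $\alpha$-averaged
(quasi)nonexpansive if $\Id+(T-\Id)/\alpha$, which has the same
fixed points as $T$, is (quasi)nonexpansive.

\begin{problem}
\label{prob:1}
Fix an integer $m\geq 1$. For $n\in\NN$ and $1\leq i\leq m$, we are
given $\alpha_{i,n}\in\left]0,1\right]$ and an operator
$T_{i,n}\colon\HH\to\HH$. The innermost operator $T_{m,n}$ is
$\alpha_{m,n}$-averaged quasinonexpansive, and the other ones are
$\alpha_{i,n}$-averaged nonexpansive. Write
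$T_n=T_{1,n}\cdots T_{m,n}$. We seek a point in the set
$S=\bigcap_{n\in\NN}\Fix T_n$, assumed nonempty, in any one of three
cases:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{p:a}
Each $T_{m,n}$ is $\alpha_{m,n}$-averaged nonexpansive.
\item\label{p:b}
$m>1$, each $\alpha_{m,n}$ is less than $1$, and, for each $n$, the
operators $T_{1,n},\ldots,T_{m,n}$ have a common fixed point.
\item\label{p:c}
$m=1$.
\end{enumerate}
\end{problem}

\begin{algorithm}
\label{algo:1}
For each $n\in\NN$, choose $\phi_n\in\left]0,1\right]$ such that
$T_n$ is $\phi_n$-averaged quasinonexpansive (see
Remark~\ref{r:phi}), a relaxation parameter
$\lambda_n\in\left]0,1/\phi_n\right]$, and errors
$e_{1,n},\ldots,e_{m,n}$ in $\HH$. The real weights
$(\mu_{n,j})_{n\in\NN,0\leq j\leq n}$ and the real sequence
$(\chi_n)_{n\in\NN}$ are subject to four conditions:
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{a:a}
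$M=\sup_{n\in\NN}\sum_{j=0}^n|\mu_{n,j}|$ is finite.
\item\label{a:b}
$\sum_{j=0}^n\mu_{n,j}=1$ for every $n\in\NN$.
\item\label{a:c}
$\mu_{n,j}\to 0$ as $n\to+\infty$, for every $j\in\NN$.
\item\label{a:d}
$\inf_{n\in\NN}\chi_n>0$ and, whenever $(\xi_n)_{n\in\NN}$ and
$(\varepsilon_n)_{n\in\NN}$ are nonnegative sequences such that
$\sum_{n\in\NN}\chi_n\varepsilon_n<+\infty$ and $(\forall n\in\NN)$
$\xi_{n+1}\leq\sum_{j=0}^n\mu_{n,j}\xi_j+\varepsilon_n$, the
sequence $(\xi_n)_{n\in\NN}$ converges.
\end{enumerate}
Starting from $x_0\in\HH$, iterate
\begin{equation}
\label{e:algo}
\begin{array}{l}
\text{for}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
y_{m,n}=\ox_n=\sum_{j=0}^n\mu_{n,j}x_j\\[1mm]
y_{i-1,n}=T_{i,n}y_{i,n}+e_{i,n}\qquad(i=m,\ldots,1)\\[1mm]
x_{n+1}=\ox_n+\lambda_n(y_{0,n}-\ox_n).
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

\begin{remark}
We indicate where the simplification comes from and what is
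borrowed.
\begin{enumerate}
\item
Following \cite{Yama15}, the proof in \cite{Glau17} estimates the
relaxed step twice, once through an auxiliary quasinonexpansive
operator and once layer by layer. It then passes to the limit in
each estimate and uses the first to absorb a term of the wrong sign
in the second. We observe that the decrease in the squared distance
to a solution is exactly $\lambda_ng_n(\lambda_n)$, where $g_n$ is
affine, and that the two estimates merely bound $g_n$ at the points
$1/\phi_n$ and $1$. We therefore show that the exact decrease tends
to $0$, by a single squeeze, and read off the conclusions
afterwards. No term has to be absorbed.
\item
The use of condition \ref{a:d} together with the classical arguments
of Toeplitz \cite{Toep11} and Opial \cite{Opia67} comes from
\cite{Glau17,Penn02}. For nonnegative weights, the idea of squeezing
$\|\ox_n-x\|$ is, to our recollection, already present in
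\cite{Penn02}. Expanding the square of a relaxed step is standard
(see, e.g., \cite[Lemma~2]{Maul22}). The telescoping over the layers
and the bound on the accumulated error are as in
\cite[Theorem~3.5]{Yama15}.
\end{enumerate}
\end{remark}

Section~\ref{sec:2} contains the two lemmas and Section~\ref{sec:3}
the proof of the theorem. Section~\ref{sec:4}, which that proof does
not use, presents a further consequence.

\medskip
\noindent{\bfseries Notation.}
We write $\scal{\cdot}{\cdot}$ and $\|\cdot\|$ for the scalar
product and the norm of $\HH$, $\weakly$ for weak convergence, and
$\xi^\pm=\max\{\pm\xi,0\}$ for $\xi\in\RR$. For $0\leq i\leq m$, we
put $T_{i+,n}=T_{i+1,n}\cdots T_{m,n}$. In particular,
$T_{0+,n}=T_n$ and $T_{m+,n}=\Id$.

\section{Preliminary results}
\label{sec:2}

The first lemma is the easy half of Toeplitz's theorem.

\begin{lemma}
\label{l:1}
Under conditions \ref{a:a}--\ref{a:c} of Algorithm~\ref{algo:1}, if
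$\xi_n\to\xi$ in $\RR$, then $\sum_{j=0}^n\mu_{n,j}\xi_j\to\xi$.
\end{lemma}
\begin{proof}
For $n\geq k$, we have
$|\sum_{j=0}^n\mu_{n,j}\xi_j-\xi|\leq
\sum_{j<k}|\mu_{n,j}|\,|\xi_j-\xi|+M\sup_{j\geq k}|\xi_j-\xi|$.
Let $n\to+\infty$, and then $k\to+\infty$.
\end{proof}

The second lemma is the only place where the three cases of
Problem~\ref{prob:1} intervene. In case \ref{p:b}, applying the
inequality twice replaces the appeal made in \cite{Glau17} to the
description of the fixed points of a composition
\cite[Proposition~4.49(i)]{Livre1}.

\begin{lemma}
\label{l:2}
In Problem~\ref{prob:1}, let $n\in\NN$, $u\in\HH$, and
$x\in\Fix T_n$, and set
\begin{equation}
\label{e:sigma}
\sigma_n(u,x)=\sum_{i=1}^m\frac{1-\alpha_{i,n}}{\alpha_{i,n}}
\big\|(\Id-T_{i,n})T_{i+,n}u-(\Id-T_{i,n})T_{i+,n}x\big\|^2.
\end{equation}
Then $\sigma_n(u,x)\leq\|u-x\|^2-\|T_nu-x\|^2$.
\end{lemma}
\begin{proof}
Set $a_i=T_{i+,n}u-T_{i+,n}x$, so that $b_i=a_i-a_{i-1}$ is the
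vector in the $i$th term of \eqref{e:sigma}. Suppose first that
$T_{m,n}$ is $\alpha_{m,n}$-averaged nonexpansive or fixes $x$,
which covers cases \ref{p:a} and \ref{p:c}. For $1\leq i\leq m$, the
definition of averagedness gives
$\|a_i-b_i/\alpha_{i,n}\|\leq\|a_i\|$, that is,
$2\scal{a_i}{b_i}\geq\|b_i\|^2/\alpha_{i,n}$. Hence
\begin{equation}
\|a_i\|^2-\|a_{i-1}\|^2=2\scal{a_i}{b_i}-\|b_i\|^2
\geq(1/\alpha_{i,n}-1)\|b_i\|^2,
\end{equation}
and summing over $i$ gives the claim.

In case \ref{p:b}, let $y$ be a common fixed point of
$T_{1,n},\ldots,T_{m,n}$. What we have just proved applies to the
pair $(x,y)$ and yields
$(1/\alpha_{m,n}-1)\|x-T_{m,n}x\|^2\leq\sigma_n(x,y)\leq 0$. Thus
$T_{m,n}$ fixes $x$, and the first part applies to $(u,x)$ as well.
\end{proof}

\begin{remark}
\label{r:phi}
Our proof works with any admissible $\phi_n$, and Lemma~\ref{l:2}
shows that $\phi_n=1$ is always admissible. It also yields the
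constant of \cite{Cegi12,Yama15} recalled in
\cite[Remark~1.3(i)]{Glau17}. Indeed, suppose that
$\max_i\alpha_{i,n}<1$, and set
$A=\sum_{i=1}^m\alpha_{i,n}/(1-\alpha_{i,n})$ and
$d=T_nu-u=-\sum_{i=1}^mb_i$. By the Cauchy--Schwarz inequality and
the lemma,
$\|d\|^2/A\leq\sigma_n(u,x)\leq 2\scal{x-u}{d}-\|d\|^2$. Therefore
$\|u+(1+1/A)d-x\|\leq\|u-x\|$, and $\phi_n=(1+1/A)^{-1}$ is
admissible.
\end{remark}

\section{Asymptotic behavior of Algorithm~\ref{algo:1}}
\label{sec:3}

The next statement contains \cite[Theorem~3.1]{Glau17}, with the
items numbered in the same way. The differences are listed in
Remark~\ref{r:compare}.

\begin{theorem}
\label{t:1}
Let $(x_n)_{n\in\NN}$ and $(\ox_n)_{n\in\NN}$ be generated by
Algorithm~\ref{algo:1}. For $n\in\NN$ and $x\in S$, let $\sigma_n$
be as in \eqref{e:sigma} and put
\begin{equation}
\label{e:def}
\begin{aligned}
&d_n=T_n\ox_n-\ox_n,\qquad
\vartheta_n=\lambda_n\sum_{i=1}^m\|e_{i,n}\|,\qquad
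\nu_n(x)=\vartheta_n\big(2\|\ox_n-x\|+\vartheta_n\big),\\
&p_n=\frac12\sum_{j,k=0}^n[\mu_{n,j}\mu_{n,k}]^+\|x_j-x_k\|^2,\qquad
q_n=\frac12\sum_{j,k=0}^n[\mu_{n,j}\mu_{n,k}]^-\|x_j-x_k\|^2.
\end{aligned}
\end{equation}
Then, for every $n\in\NN$ and every $x\in S$:
\begin{enumerate}
\item\label{t:i}
$\|x_{n+1}-x\|\leq\sum_{j=0}^n|\mu_{n,j}|\,\|x_j-x\|+\vartheta_n$.
\item\label{t:ii}
$\|x_{n+1}-x\|^2\leq\sum_{j=0}^n\mu_{n,j}\|x_j-x\|^2-(p_n-q_n)
-\lambda_n(1/\phi_n-\lambda_n)\|d_n\|^2+\nu_n(x)$.
\item\label{t:iii}
$\|x_{n+1}-x\|^2\leq\sum_{j=0}^n\mu_{n,j}\|x_j-x\|^2-(p_n-q_n)
+\lambda_n(\lambda_n-1)\|d_n\|^2-\lambda_n\sigma_n(\ox_n,x)
+\nu_n(x)$.
\end{enumerate}
If, furthermore,
\begin{equation}
\label{e:sum}
\sum_{n\in\NN}\chi_nq_n<+\infty\quad\text{and}\quad
(\forall x\in S)\quad\sum_{n\in\NN}\chi_n\nu_n(x)<+\infty,
\end{equation}
then we also have:
\begin{enumerate}[start=4]
\item\label{t:iv}
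For every $x\in S$, $(\|x_n-x\|)_{n\in\NN}$ and
$(\|\ox_n-x\|)_{n\in\NN}$ converge to the same limit.
\item\label{t:v}
$\lambda_n(1/\phi_n-\lambda_n)\|d_n\|^2\to 0$.
\item\label{t:vi}
$p_n\to 0$.
\item\label{t:vii}
Under the condition
\begin{equation}
\label{e:relax}
(\exists\,\varepsilon\in\left]0,1\right[)(\forall n\in\NN)\quad
\lambda_n\leq(1-\varepsilon)/\phi_n,
\end{equation}
we have $x_{n+1}-\ox_n\to 0$. If, moreover, $S$ contains all the
weak sequential cluster points of $(\ox_n)_{n\in\NN}$, then
$(x_n)_{n\in\NN}$ converges weakly to a point in $S$.
\item\label{t:viii}
If $x\in S$ is a strong cluster point of $(\ox_n)_{n\in\NN}$, then
$x_n\to x$.
\item\label{t:ix}
If $(\exists\,\varepsilon\in\left]0,1\right[)(\forall n\in\NN)$
$\lambda_n\leq\varepsilon+(1-\varepsilon)/\phi_n$, then
$\lambda_n\sigma_n(\ox_n,x)\to 0$ for every $x\in S$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x\in S$ and let $n\in\NN$. The nonincreasing affine function
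$g_n\colon t\mapsto 2\scal{x-\ox_n}{d_n}-t\|d_n\|^2$ satisfies
\begin{equation}
\label{e:g}
(\forall t\in\RR)\quad\|\ox_n+td_n-x\|^2=\|\ox_n-x\|^2-tg_n(t).
\end{equation}
Thus $g_n(1/\phi_n)\geq 0$ by the choice of $\phi_n$, and
$g_n(1)\geq\sigma_n(\ox_n,x)$ by Lemma~\ref{l:2}. Since the slope of
$g_n$ is $-\|d_n\|^2$, these two inequalities read
\begin{equation}
\label{e:two}
g_n(\lambda_n)\geq(1/\phi_n-\lambda_n)\|d_n\|^2\geq 0
\quad\text{and}\quad
g_n(\lambda_n)\geq\sigma_n(\ox_n,x)-(\lambda_n-1)\|d_n\|^2.
\end{equation}
Next, $\|y_{i-1,n}-T_{(i-1)+,n}\ox_n\|\leq
\|y_{i,n}-T_{i+,n}\ox_n\|+\|e_{i,n}\|$, by nonexpansiveness if
$i<m$, and because $y_{m,n}=\ox_n$ if $i=m$. Hence
$\lambda_n\|y_{0,n}-T_n\ox_n\|\leq\vartheta_n$, and the error-free
update $z_n=\ox_n+\lambda_nd_n$ satisfies
\begin{equation}
\label{e:z}
\|x_{n+1}-z_n\|\leq\vartheta_n\quad\text{and}\quad
\|z_n-x\|^2=\|\ox_n-x\|^2-\lambda_ng_n(\lambda_n)\leq\|\ox_n-x\|^2.
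\end{equation}
In particular, $\|x_{n+1}-x\|^2\leq(\|z_n-x\|+\vartheta_n)^2
\leq\|z_n-x\|^2+\nu_n(x)$. Finally, summing the identities
$\|x_j-x_k\|^2=\|x_j-x\|^2+\|x_k-x\|^2-2\scal{x_j-x}{x_k-x}$ with
weights $\mu_{n,j}\mu_{n,k}/2$ gives
$p_n-q_n=\sum_{j=0}^n\mu_{n,j}\|x_j-x\|^2-\|\ox_n-x\|^2$. We arrive
at the chain
\begin{equation}
\label{e:chain}
\begin{aligned}
\|x_{n+1}-x\|^2-\nu_n(x)
&\leq\|\ox_n-x\|^2-\lambda_ng_n(\lambda_n)
\leq\|\ox_n-x\|^2\\
&\leq\|\ox_n-x\|^2+p_n
=\sum_{j=0}^n\mu_{n,j}\|x_j-x\|^2+q_n.
\end{aligned}
\end{equation}

\ref{t:i}: By \eqref{e:z},
$\|x_{n+1}-x\|\leq\|\ox_n-x\|+\vartheta_n$, and
$\ox_n-x=\sum_{j=0}^n\mu_{n,j}(x_j-x)$.

\ref{t:ii}--\ref{t:iii}: In the first inequality of \eqref{e:chain},
substitute for $\|\ox_n-x\|^2$ its value from the final equality,
and bound $g_n(\lambda_n)$ by the first, respectively the second,
inequality of \eqref{e:two}.

\ref{t:iv}--\ref{t:vi}: The two ends of \eqref{e:chain} show that
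condition \ref{a:d} applies to $\xi_n=\|x_n-x\|^2$ and
$\varepsilon_n=q_n+\nu_n(x)$. Hence $(\xi_n)_{n\in\NN}$ has a limit
$\xi\in\RR$. Since $\inf_{n\in\NN}\chi_n>0$, \eqref{e:sum} forces
$q_n\to 0$ and $\nu_n(x)\to 0$. By Lemma~\ref{l:1}, both ends of
\eqref{e:chain} tend to $\xi$, and so does every term in between.
In other words,
\begin{equation}
\label{e:lim}
\|\ox_n-x\|^2\to\xi,\qquad\lambda_ng_n(\lambda_n)\to 0,
\qquad\text{and}\qquad p_n\to 0.
\end{equation}
In view of \eqref{e:two}, this proves the three assertions.

\ref{t:vii}: Here
$1/\phi_n-\lambda_n\geq\varepsilon/\phi_n\geq\varepsilon\lambda_n$,
so \ref{t:v} gives $z_n-\ox_n=\lambda_nd_n\to 0$. Since
$\vartheta_n^2\leq\nu_n(x)\to 0$, \eqref{e:z} yields
$x_{n+1}-\ox_n\to 0$. Now suppose that the weak sequential cluster
points of $(\ox_n)_{n\in\NN}$ lie in $S$, and let $v$ and $w$ be two
of them. By \ref{t:iv},
$2\scal{\ox_n}{v-w}=\|\ox_n-w\|^2-\|\ox_n-v\|^2+\|v\|^2-\|w\|^2$
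converges. Hence $\scal{v}{v-w}=\scal{w}{v-w}$, i.e., $v=w$. Being
bounded by \ref{t:iv}, $(\ox_n)_{n\in\NN}$ therefore converges
weakly to a point in $S$, and so does $(x_n)_{n\in\NN}$.

\ref{t:viii}: The common limit in \ref{t:iv} is $0$.

\ref{t:ix}: Since $g_n$ is nonincreasing and affine,
$g_n(\lambda_n)\geq\varepsilon g_n(1)+(1-\varepsilon)g_n(1/\phi_n)
\geq\varepsilon\sigma_n(\ox_n,x)\geq 0$. Multiply by $\lambda_n$ and
use \eqref{e:lim}.
\end{proof}

\begin{remark}
\label{r:compare}
The hypotheses of Theorem~\ref{t:1} are those of
\cite[Theorem~3.1]{Glau17}, where $p_n-q_n$ is written out as
$\frac12\sum_{j,k=0}^n\mu_{n,j}\mu_{n,k}\|x_j-x_k\|^2$. Four items
are sharper here. In \cite{Glau17}, items \ref{t:iii} and \ref{t:ix}
involve only the largest of the $m$ nonnegative terms of
$\sigma_n(\ox_n,x)$, item \ref{t:iv} does not mention
$(\ox_n)_{n\in\NN}$, and item \ref{t:viii} requires \eqref{e:relax}.
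\end{remark}

\section{Examples and applications}
\label{sec:4}

Condition \eqref{e:relax} cannot be dropped from the first assertion
of Theorem~\ref{t:1}\ref{t:vii}, as the iteration $x_{n+1}=-x_n$
shows. It can, however, be dropped from the second one. The reason
is that $x_j$ is close to $\ox_n$ for some $n\geq j$, even when it
is far from $\ox_{j-1}$.

\begin{proposition}
\label{p:1}
Suppose that \eqref{e:sum} holds, and set $(\forall j\in\NN)$
$\psi_j=\inf_{n\geq j}\|x_j-\ox_n\|^2$. Then:
\begin{enumerate}
\item\label{p:1i}
$\sum_{j=0}^n|\mu_{n,j}|\,\|x_j-\ox_n\|^2\leq 2M(p_n+q_n)\to 0$.
\item\label{p:1ii}
$\psi_n\to 0$.
\item\label{p:1iii}
If $S$ contains all the weak sequential cluster points of
$(\ox_n)_{n\in\NN}$, then $(\ox_n)_{n\in\NN}$ and $(x_n)_{n\in\NN}$
converge weakly to the same point in $S$.
\end{enumerate}
\end{proposition}
\begin{proof}
\ref{p:1i}: Since $x_j-\ox_n=\sum_{k=0}^n\mu_{n,k}(x_j-x_k)$, the
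Cauchy--Schwarz inequality gives
$\|x_j-\ox_n\|^2\leq M\sum_{k=0}^n|\mu_{n,k}|\,\|x_j-x_k\|^2$.
Multiply by $|\mu_{n,j}|$, sum over $j$, and use \eqref{e:sum} and
Theorem~\ref{t:1}\ref{t:vi}.

\ref{p:1ii}: By \ref{p:1i},
$\sum_{j=0}^n\mu_{n,j}\psi_j\leq 2M(p_n+q_n)$ and, by
Theorem~\ref{t:1}\ref{t:iv}, $K=\sup_{n\in\NN}\psi_n$ is finite. Fix
$x\in S$ and set $\xi_n=2M\|x_n-x\|^2+K-\psi_n\geq 0$. Since
$\psi_{n+1}\geq 0$, Theorem~\ref{t:1}\ref{t:ii} yields
\begin{equation}
\begin{aligned}
\xi_{n+1}
&\leq\sum_{j=0}^n\mu_{n,j}(\xi_j+\psi_j)
+2M\big(q_n-p_n+\nu_n(x)\big)\\
&\leq\sum_{j=0}^n\mu_{n,j}\xi_j+2M\big(2q_n+\nu_n(x)\big).
\end{aligned}
\end{equation}
By condition \ref{a:d}, $(\xi_n)_{n\in\NN}$ converges, and hence so
does $(\psi_n)_{n\in\NN}$ by Theorem~\ref{t:1}\ref{t:iv}.
Lemma~\ref{l:1} then gives
$0\leq\lim\psi_n=\lim\sum_{j=0}^n\mu_{n,j}\psi_j\leq 0$.

\ref{p:1iii}: The weak convergence of $(\ox_n)_{n\in\NN}$ to a point
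$x\in S$ was derived in the proof of Theorem~\ref{t:1}\ref{t:vii}
from Theorem~\ref{t:1}\ref{t:iv}, without using \eqref{e:relax}. By
\ref{p:1ii}, there exist indices $n_j\geq j$ such that
$x_j-\ox_{n_j}\to 0$. Hence $x_j\weakly x$.
\end{proof}

\begin{example}
Suppose that the weights are nonnegative and that
$\sum_{n\in\NN}\chi_n\vartheta_n<+\infty$. Then $q_n\equiv 0$ and,
as observed in \cite{Glau17}, Theorem~\ref{t:1}\ref{t:i} and
condition \ref{a:d} make the orbit bounded, so that \eqref{e:sum}
holds. Proposition~\ref{p:1}\ref{p:1iii} thus gives the three weak
convergence statements of \cite[Corollary~3.2(iii)--(v)]{Glau17}
without their additional conditions on $\lambda_n$, $\phi_n$, or
$\mu_{n,n}$. The conclusion $x_n-\ox_n\to 0$, obtained there when
$\inf_{n\in\NN}\mu_{n,n}>0$, follows from the term $j=n$ in
Proposition~\ref{p:1}\ref{p:1i}.
\end{example}

\end{document}
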